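# Back to Capacity: An Exact Reduction for the Joint Time-Rate Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-rate region of a discrete memoryless network describes the rates achievable when each demand has its own decoding deadline. Langberg and Effros gave an inner bound on this region in terms of standard capacity regions, and showed that the bound is not tight. We replace it with an equality. For every finite-alphabet network and all positive deadlines, the achievable rates form, up to scaling, the standard capacity region of one explicit finite-alphabet network.

We also determine the largest possible gain. The earlier bound always contains a $\gamma$ fraction of the true region, where $\gamma\ge 1/e$ is the value of a linear program in the deadlines. For every set of deadlines some network attains this fraction, and the infimum of $\gamma$ is $1/e$.

Our reduction modifies the channel, and this is necessary. We construct two channels whose standard capacity regions agree for every choice of messages, side-information and demands, but whose maximal rates under deadlines have ratio exactly $\gamma$.

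## I. Introduction

The capacity region of a memoryless network is defined with one decoding time, shared by all receivers [2]. Langberg and Effros [1] study a model in which node $v_j$ must recover message $m_i$ after $\sigma_{ij}n$ channel uses. The achievable pairs $(\underline\sigma,\underline R)$ of deadlines and rates form the *time-rate region* $\mathcal T$. For fixed $\underline\sigma$, the achievable rates form a region $\mathcal R_{\underline\sigma}$, and $\mathcal R_{\underline 1}$ is the standard capacity region.

The main theorem of [1] is an inner bound $\mathcal L_{\underline\sigma}\subseteq\mathcal R_{\underline\sigma}$. It cuts time into phases at the deadlines and runs a standard block code in each phase. A node carries into the next phase only the sub-messages that it has decoded. The bound is not tight even for one message and two receivers, and [1] leaves its improvement open.

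In this work, we give a tight reduction and compare it with that bound. All alphabets are finite, and achievability refers to vanishing average error. Let $\sigma_1<\dots<\sigma_\Lambda$ be the distinct deadlines.

- **An equality.** For every network problem $\mathcal N$ on $\ell$ nodes, we construct a problem $\widehat{\mathcal N}$ on $\ell\Lambda$ nodes with $\mathcal R_{\underline\sigma}(\mathcal N)=\sigma_\Lambda\mathcal R_{\underline 1}(\widehat{\mathcal N})$ (Theorem IV.1). A variant depends only on the order of the deadlines and represents their values as message rates (Theorem IV.2). The reduction yields a single-letter formula for single-message multicast without interference, provided that links into transmitting nodes are deterministic (Theorem IV.3).

- **The size of the gain.** Every network satisfies $\gamma(\underline\sigma)\mathcal R_{\underline\sigma}\subseteq\mathcal L_{\underline\sigma}$, where $\gamma(\underline\sigma)\ge1/e$ is given by a linear program (Theorem V.1). The constant is best possible for every set of deadlines (Theorem VI.1). The gain over [1] can thus be arbitrarily close to $e$, but is never larger.

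- **A barrier.** The bound of [1] sees the channel only through its standard capacity regions for various message structures. No generally valid inner bound of this kind has a better worst-case ratio (Corollary VI.1).

Section II fixes the model and Section III reviews earlier work. The reduction appears in Section IV. Section V bounds the gain, Section VI shows that this bound is attained, and Section VII concludes.

## II. Model

We follow the model of [1]. We write $[r]=\{1,\dots,\lfloor r\rfloor\}$, use superscripts for time, and denote entropy in bits by $\mathsf H$.

### A. Channel, messages and requirements

A memoryless channel $\mathcal W$ has nodes $v_1,\dots,v_\ell$, finite input and output alphabets $\mathcal X_j$ and $\mathcal Y_j$, and transition law $W(\underline y|\underline x)$. A node has *no input* or *no output* if the corresponding alphabet is a singleton.

A *message structure* $(\underline M,H,S)$ consists of independent uniform messages $\underline M=(m_i:i\in[k])$ and two binary matrices. Node $v_j$ holds $m_i$ from the start if $h_{ij}=1$, and requires it if $s_{ij}=1$. In the latter case $(i,j)$ is a *demand*. A network problem is a tuple $\mathcal N=(\mathcal W,\underline M,H,S)$.

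### B. Network code and time-rate region

In a code, the input of a node at time $\tau$ is a deterministic function of the messages it holds and of its outputs before time $\tau$. A demand is decoded at time $\tau$ from the messages the node holds and its first $\tau$ outputs. An error occurs if any demand is decoded incorrectly.

**Definition II.1.** Assign a deadline $\sigma_{ij}>0$ to each demand, and let $\underline R\ge0$. Then $(\underline\sigma,\underline R)\in\mathcal T(\mathcal N)$ if there are codes $\mathcal C_1,\mathcal C_2,\dots$ such that in $\mathcal C_n$:

- message $m_i$ has at least $R_in-o(n)$ bits;
- demand $(i,j)$ is decoded by time $\sigma_{ij}n+o(n)$;
- the error probability is $o(1)$.

We set $\mathcal R_{\underline\sigma}(\mathcal N)=\{\underline R:(\underline\sigma,\underline R)\in\mathcal T(\mathcal N)\}$.

This is the definition of [1] with its slack parameters tending slowly to zero. The region $\mathcal R_{\underline\sigma}$ is closed, and $\mathcal R_{\alpha\underline\sigma}=\alpha\mathcal R_{\underline\sigma}$ for $\alpha>0$. Replacing $n$ by $n-o(n)$, we may take the decoding times to be exactly $\lfloor\sigma_{ij}n\rfloor$.

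We use two standard averaging facts. Message alphabets can be shrunk without increasing the error. Likewise, a shared random key, or a message that no node requires, can be fixed to a constant.

### C. Phases

Let $\sigma_1<\dots<\sigma_\Lambda$ be the distinct values in $\underline\sigma$, let $\sigma_0=0$, and put
$$\delta_\lambda=\sigma_\lambda-\sigma_{\lambda-1},\qquad n_\lambda=\lfloor\sigma_\lambda n\rfloor .$$
*Phase* $\lambda$ consists of the times $n_{\lambda-1}<\tau\le n_\lambda$. Demand $(i,j)$ has *class* $\pi(i,j)=\lambda$ if $\sigma_{ij}=\sigma_\lambda$. We call $\pi$ the *order* of $\underline\sigma$.

## III. Related work

### A. The time-expansion inner bound

The bound of [1] splits $m_i$ into sub-messages $m_{i,\underline a}$ of rates $R_{i,\underline a}$. Here $\underline a\in[\Lambda+1]^\ell$ satisfies $a_j\le\pi(i,j)$ for every demand $(i,j)$.

For $\lambda\in[\Lambda]$, the problem $\mathcal N_\lambda$ uses the channel $\mathcal W$. In it, $v_j$ requires $m_{i,\underline a}$ if $a_j=\lambda$, and holds it if $h_{ij}=1$ or $a_j<\lambda$. The vector $\underline R_\lambda$ has entry $R_{i,\underline a}$ if some $a_j$ equals $\lambda$, and entry $0$ otherwise.

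Let $\mathcal L_{\underline\sigma}(\mathcal N)$ be the set of vectors $(\sum_{\underline a}R_{i,\underline a})_{i\in[k]}$ arising from splittings with $\underline R_\lambda/\delta_\lambda\in\mathcal R_{\underline1}(\mathcal N_\lambda)$ for all $\lambda$. Theorems IV.1 and IV.2 of [1] together give
$$\mathcal L_{\underline\sigma}(\mathcal N)\subseteq\mathcal R_{\underline\sigma}(\mathcal N).\tag{1}$$
We know of no later improvement for general networks.

### B. Static broadcasting and completion time

Exact results are known for a common message on a broadcast channel [3], [4] and for single-source multicast network coding [5]. Liu and Erkip [6] characterize the completion time regions of the two-user multiple-access and Gaussian broadcast channels. They find that these regions consist of two convex pieces, and they point out that phase-by-phase coding can be suboptimal when a relay is present. Sequential decoding by erasure receivers of different qualities is studied in [7].

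### C. Online bidding

In online bidding, one pays for successive bids until a bid reaches an unknown threshold. Chrobak, Kenyon, Noga and Young [8] prove that the best randomized competitive ratio is $e$, attributing the upper bound to folklore. The program in Section V is a variant of theirs, and Claim V.1 adapts their estimates. Restarting a procedure with growing time budgets is also familiar from contract algorithms [9]. Our contribution is to show that this program governs the time-rate region.

### D. Techniques

Unfolding a network in time is classical [10], [11], as is pipelining over blocks [12]. Reordering channel uses according to a known state appears, for example, in [13]. Theorem IV.3 uses noisy network coding [14]. The converse in Section VI combines the acyclic argument of index coding [16] with an inequality of Han's type [17].

## IV. An exact reduction for the time-rate region

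We create one layer of nodes for each phase and let the layers share the channel. An observation made in one layer is passed, undecoded, to all later layers. It never reaches an earlier layer, and this enforces the deadlines.

**• The network $\widehat{\mathcal N}$:** Given $\mathcal N$ and $\underline\sigma$, define the following.

- There is a node $v_{j,\lambda}$, with input alphabet $\mathcal X_j$, for each $j\in[\ell]$ and $\lambda\in[\Lambda]$. The nodes with second index $\lambda$ form *layer* $\lambda$.
- In each use, the channel independently draws an *active layer* $q$, with $\Pr[q=\lambda]=\delta_\lambda/\sigma_\Lambda$. It applies $W$ to the inputs of layer $q$, obtaining $(y_1,\dots,y_\ell)$.
- Node $v_{j,\lambda}$ receives $(q,y_j)$ if $q\le\lambda$, and $(q,\perp)$ otherwise.
- Node $v_{j,\lambda}$ holds the messages that $v_j$ holds. It requires $m_i$ exactly when $(i,j)$ is a demand of class $\lambda$.

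**Example IV.1.** In the counterexample of [1, Sec. V], a binary input reaches $t_1$ noiselessly and reaches $t_2$ with erasure probability $1/2$. One message is due at times $\underline\sigma=(1/2,1)$.

In $\widehat{\mathcal N}$, a fair coin selects the active layer. The first copy of $t_1$ sees the input half of the time. The second copy of $t_2$ sees the erasure channel all of the time. A uniform random codebook therefore achieves the optimal rate $1/2$. We will see in Remark VI.1 that $\mathcal L_{\underline\sigma}=[0,3/8]$.

**Claim IV.1.** *Fix a code of length $n$ for $\widehat{\mathcal N}$ and a sequence $q^1,\dots,q^n$ of active layers. There is a code for $\mathcal N$, with the same message alphabets, that decodes every demand of class $\lambda$ at time $|\{\tau:q^\tau\le\lambda\}|$. Its error probability equals that of the given code run with this sequence.*

*Proof.* At time $\tau$, only the inputs of layer $q^\tau$ matter. The input of $v_{j,q^\tau}$ is a function $f_j^\tau$ of the messages held by $v_j$ and of the symbols $y_j^{\tau'}$ with $\tau'<\tau$ and $q^{\tau'}\le q^\tau$.

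Sort the times lexicographically by $(q^\tau,\tau)$. Every such $\tau'$ precedes $\tau$ in this order. Hence $v_j$ can evaluate the functions $f_j^\tau$ in sorted order, using $\mathcal W$ once for each $\tau$.

In both executions, the probability of an output array $(\underline y^\tau)_\tau$ given the messages is $\prod_\tau W(\underline y^\tau\mid f_1^\tau,\dots,f_\ell^\tau)$, with the functions evaluated on that array. The two joint distributions therefore agree. Finally, the decoder of $v_{j,\lambda}$ reads only symbols $y_j^\tau$ with $q^\tau\le\lambda$, and these come first in the sorted order. ∎

**Theorem IV.1.** *For every finite-alphabet network problem $\mathcal N$ and every vector $\underline\sigma$ of positive deadlines,*
$$\mathcal R_{\underline\sigma}(\mathcal N)=\sigma_\Lambda\,\mathcal R_{\underline1}(\widehat{\mathcal N}).$$

*Proof.* By scaling, assume $\sigma_\Lambda=1$.

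Let $\underline R\in\mathcal R_{\underline1}(\widehat{\mathcal N})$, and take codes of length $n$ with error $\varepsilon_n\to0$. With probability tending to one,
$$|\{\tau:q^\tau\le\lambda\}|\le\sigma_\lambda n+n^{2/3}\quad\text{for all }\lambda.$$
For large $n$, some sequence with this property has conditional error at most $2\varepsilon_n$. Claim IV.1, applied to that sequence, gives $\underline R\in\mathcal R_{\underline\sigma}(\mathcal N)$.

Conversely, let $\underline R\in\mathcal R_{\underline\sigma}(\mathcal N)$, with codes $\mathcal C_n$ of error $\varepsilon_n\to0$. Fix an integer $B$. We send $B$ independent batches of messages over $\widehat{\mathcal N}$, using $B+\Lambda-1$ frames of length $n+\lceil n^{2/3}\rceil$. Layer $\lambda$ executes phase $\lambda$ of $\mathcal C_n$ for batch $b$ during frame $b+\lambda-1$.

To do so, each node of the layer presents its input for the first unexecuted step of the phase. It advances to the next step whenever its output shows $q=\lambda$. When it has nothing to execute, it sends a fixed symbol.

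All nodes see the active layers, so they agree on the batch and step to which each channel use belongs. Node $v_{j,\lambda}$ has received the outputs of $v_j$ for phases $1,\dots,\lambda-1$ of batch $b$ during earlier frames. It can therefore compute the required inputs. At the end of the frame, it can also apply the decoders of class $\lambda$.

With probability $1-o(1)$, every layer $\lambda$ is active at least $n_\lambda-n_{\lambda-1}$ times in every frame. Given any such sequence of active layers, each batch is distributed as one execution of $\mathcal C_n$. The error is thus at most $B\varepsilon_n+o(1)$. Padding by a bounded number of uses covers all large blocklengths, so
$$\tfrac{B}{B+\Lambda-1}\,\underline R\in\mathcal R_{\underline1}(\widehat{\mathcal N}).$$
Now let $B\to\infty$. ∎

**• The network $\mathcal N^\pi$:** The channel of $\widehat{\mathcal N}$ depends on the values of the deadlines. Two changes remove this dependence.

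- The active layer $q$ is the input of a new *clock* node, which has no output and holds no messages.
- A new node $p_0$, with binary input and no output, holds new messages $m'_1,\dots,m'_\Lambda$. For each $\lambda\in[\Lambda]$, a new node $p_\lambda$ with no input requires $m'_\lambda$. It receives the bit of $p_0$ when $q=\lambda$, and $0$ otherwise.

The resulting problem $\mathcal N^\pi$ depends only on $\mathcal N$ and $\pi$.

**Theorem IV.2.** *For every finite-alphabet $\mathcal N$ and every $\underline\sigma$ of order $\pi$,*
$$(\underline\sigma,\underline R)\in\mathcal T(\mathcal N)\iff\frac{(\underline R,\delta_1,\dots,\delta_\Lambda)}{\sigma_\Lambda}\in\mathcal R_{\underline1}(\mathcal N^\pi).$$

*Proof.* Assume $\sigma_\Lambda=1$. Given a code for $\mathcal N$, let the clock activate layer $\lambda$ during phase $\lambda$, and let that layer execute the phase. Meanwhile $p_0$ sends $m'_\lambda$ uncoded. This proves the forward implication.

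In any code of length $n$ for $\mathcal N^\pi$, the clock's input sequence is deterministic. Suppose that it activates layer $\lambda$ exactly $k_\lambda$ times. Then $p_\lambda$ has at most $2^{k_\lambda}$ possible output sequences, so $k_\lambda\ge\delta_\lambda n-o(n)$. Since $\sum_\lambda k_\lambda=n$ and $\sum_\lambda\delta_\lambda=1$, it follows that $k_\lambda=\delta_\lambda n+o(n)$ for all $\lambda$. The layers are unaffected by the new messages, so Claim IV.1 gives the reverse implication. ∎

**Remark IV.1.** Standard capacity regions are convex, and $\delta_1,\dots,\delta_\Lambda$ and $\sigma_\Lambda$ are linear in $\underline\sigma$ once $\pi$ is fixed. Theorem IV.2 therefore shows that $\mathcal T(\mathcal N)$ is a finite union of convex cones, one for each order. This extends the two convex pieces of [6] to all networks.

**• A single-letter consequence:** Call $\mathcal N$ an *interference-free multicast problem with deterministic relay links* if the following hold.

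- There is one message, held only by a node $u$. Each terminal $t\ne u$ requires it, with class $\pi(t)$.
- The nodes with inputs form a set $U\ni u$. Each $v\in U$ drives its own broadcast channel with outputs $(y_{v,v'})_{v'\neq v}$, and these channels act independently. Node $v'$ observes $y_{v,v'}$ for all $v\in U\setminus\{v'\}$.
- If $v'\in U$, then $y_{v,v'}$ is a function of $x_v$.

A *chain* for terminal $t$ is a sequence
$$\{u\}\subseteq A_1\subseteq\dots\subseteq A_{\pi(t)}\subseteq U\setminus\{t\}.$$
We write $T_\lambda=(U\setminus A_\lambda)\cup\{t\}$ and $y_{v,T}=(y_{v,v'})_{v'\in T}$.

**Theorem IV.3.** *For such a problem, $R\in\mathcal R_{\underline\sigma}(\mathcal N)$ if and only if there are input distributions $p_{v,\lambda}$, for $v\in U$ and $\lambda\in[\Lambda]$, such that every terminal $t$ and every chain for $t$ satisfy*
$$R\le\sum_{\lambda\le\pi(t)}\delta_\lambda\sum_{v\in A_\lambda}I_{p_{v,\lambda}}(x_v;y_{v,T_\lambda}).\tag{2}$$

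*Proof.* For necessity, fix a code, a terminal $t$ and a chain. For $\tau$ in phase $\lambda\le\pi(t)$, let $O^\tau$ consist of the outputs of $T_\lambda$ at time $\tau$. The sets $T_\lambda$ decrease and exclude $u$. Hence the inputs of $T_\lambda$ at time $\tau$ are functions of $O^{[\tau-1]}$. Since the broadcast channels act independently,
$$I(m;O^\tau\mid O^{[\tau-1]})\le I\big((x^\tau_v)_{v\in A_\lambda};(y^\tau_{v,T_\lambda})_{v\in A_\lambda}\big)\le\sum_{v\in A_\lambda}I(x_v^\tau;y^\tau_{v,T_\lambda}).$$

Sum over $\tau\le n_{\pi(t)}$ and apply Fano's inequality. Let $p_{v,\lambda}$ be the average law of $x_v^\tau$ over phase $\lambda$, which depends on neither $t$ nor the chain. Concavity of mutual information gives (2) up to $o(1)$. Passing to a convergent subsequence of these laws gives (2).

For sufficiency, we use the single-source form of noisy network coding [14, Thm. 1], [2, Ch. 18]. It states that, for any product distribution $\prod_kp(x_k)p(\hat y_k|y_k,x_k)$, the multicast capacity is at least
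$$\min_{d,\Omega}\Big\{I(x_\Omega;\hat y_{\Omega^c},y_d\mid x_{\Omega^c})-I(y_\Omega;\hat y_\Omega\mid\underline x,\hat y_{\Omega^c},y_d)\Big\}.\tag{3}$$
Here $d$ ranges over destinations, and $\Omega$ over node sets that contain the source but not $d$.

Apply this to $\widehat{\mathcal N}$, treating the copies of $u$ as one source that ignores its outputs. This is legitimate because every copy holds the message. Give copy $\lambda$ of $v$ the input distribution $p_{v,\lambda}$, independently of all other copies. Set $\hat y_k=y_k$ for copies of nodes in $U\setminus\{u\}$, and let all other $\hat y_k$ be constant. Each $\hat y_k$ is a function of $\underline x$ and $q$, and $y_d$ contains $q$. So the second term of (3) vanishes.

Let $d$ be copy $\pi(t)$ of $t$, and fix $\Omega$. For $\lambda\le\pi(t)$, let $A_\lambda$ consist of the nodes of $U$ whose copies in layers $\lambda,\dots,\Lambda$ all lie in $\Omega$. These sets form a chain for $t$.

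Given $q=\lambda\le\pi(t)$, the pair $(\hat y_{\Omega^c},y_d)$ determines $y_{v,T_\lambda}$ for all $v\in A_\lambda$. The corresponding input-output pairs are independent of one another and of $x_{\Omega^c}$. The first term of (3) is therefore at least the right side of (2) divided by $\sigma_\Lambda$. Theorem IV.1 completes the proof. ∎

The case $U=\{u\}$ is static broadcasting [3], [4]. The case $\Lambda=1$, with all links deterministic, is the result of Ratnakar and Kramer [15].

## V. The gain over the time-expansion bound

Let $\gamma=\gamma(\underline\sigma)$ be the largest $r$ for which there are numbers $w_{\lambda\mu}\ge0$, for $1\le\lambda\le\mu\le\Lambda$, such that
$$\sum_{\mu\ge\lambda}\sigma_\mu w_{\lambda\mu}\le\delta_\lambda\qquad\text{for all }\lambda\in[\Lambda],\tag{4}$$
$$\sum_{\lambda\le\nu}\ \sum_{\mu\ge\nu}w_{\lambda\mu}\ge r\qquad\text{for all }\nu\in[\Lambda].\tag{5}$$
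One can read $w_{\lambda\mu}$ as the fraction of the messages for which phase $\lambda$ serves classes $\lambda,\dots,\mu$. The value $\gamma$ is unchanged when $\underline\sigma$ is scaled.

**Claim V.1.**

1. *Always $\gamma\ge1/e$. If $\Lambda\ge2$, then $\gamma<1$.*
2. *If $\Lambda=2$ and $\rho=\sigma_1/\sigma_2$, then $\gamma=1-\rho+\rho^2$.*
3. *If $\sigma_\lambda=e^{\lambda/\sqrt\Lambda}$ for all $\lambda\in[\Lambda]$, then $\gamma\le e^{-1+2/\sqrt\Lambda}$.*

*Proof.* 1) For $\lambda\le\mu$, let $E_{\lambda\mu}$ be the set of $\xi\in(\sigma_{\lambda-1},\sigma_\lambda]$ for which $\mu$ is the largest index with $\sigma_\mu\le e\xi$. Put
$$w_{\lambda\mu}=\int_{E_{\lambda\mu}}\frac{d\xi}{e\xi}.$$
Then (4) holds, because $\sigma_\mu/(e\xi)\le1$ on $E_{\lambda\mu}$. Each $\xi\in[\sigma_\nu/e,\sigma_\nu]$ lies in some $E_{\lambda\mu}$ with $\lambda\le\nu\le\mu$. So the left side of (5) is at least $\int_{\sigma_\nu/e}^{\sigma_\nu}d\xi/(e\xi)=1/e$.

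Suppose that $\Lambda\ge2$ and $r\ge1$. The constraints for $\lambda=\nu=1$ force $w_{1\mu}=0$ for $\mu>1$. The left side of (5) for $\nu=2$ is then at most $\delta_2/\sigma_2<1$, a contradiction.

2) Take $\sigma_2=1$. The constraints give $w_{12}\ge r-(1-\rho)$ and
$$\rho\ge\rho w_{11}+w_{12}\ge\rho r+(1-\rho)w_{12}.$$
Hence $r\le\rho+(1-\rho)^2$. Equality is attained by $w_{12}=\rho^2$ and $w_{11}=w_{22}=1-\rho$.

3) Let $h=1/\sqrt\Lambda$. The inequality $\xi\le e^{\xi-1}$ gives $\mu-\lambda+1\le(e^{h-1}/h)\,\sigma_\mu/\sigma_\lambda$. Summing (5) over $\nu$ and using (4),
$$\Lambda r\le\sum_{\lambda\le\mu}(\mu-\lambda+1)w_{\lambda\mu}\le\frac{e^{h-1}}h\sum_\lambda\frac{\delta_\lambda}{\sigma_\lambda}\le\frac{e^{h-1}}h(1+\Lambda h).$$
Thus $r\le e^{h-1}(1+h)\le e^{2h-1}$. ∎

**Theorem V.1.** *For every finite-alphabet $\mathcal N$ and every vector $\underline\sigma$ of positive deadlines,*
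$$\gamma(\underline\sigma)\,\mathcal R_{\underline\sigma}(\mathcal N)\subseteq\mathcal L_{\underline\sigma}(\mathcal N).$$
*In particular, $\mathcal R_{\underline\sigma}(\mathcal N)\subseteq e\,\mathcal L_{\underline\sigma}(\mathcal N)$.*

*Proof.* We first turn an optimal solution of (4)–(5) into a family of schedules. On the vertices $0,\dots,\Lambda$, place a forward arc of capacity $w_{\lambda\mu}$ from $\lambda-1$ to $\mu$ for each $\lambda\le\mu$. Also place a backward arc of infinite capacity from $\nu$ to $\nu-1$ for each $\nu\in[\Lambda]$.

A finite cut between $0$ and $\Lambda$ has source side $\{0,\dots,\nu-1\}$ for some $\nu$. Its capacity is the left side of (5). By max-flow min-cut, there are simple paths $P$ from $0$ to $\Lambda$, with weights $z_P>0$, that respect the capacities and satisfy $\sum_Pz_P=\gamma$.

Each path has at most one arc leaving $\lambda-1$. If this is a forward arc, call its head $\mu_P(\lambda)$. Each path also crosses every cut above. So for each $\nu$ we may choose an index $g_P(\nu)$ with
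$$g_P(\nu)\le\nu\le\mu_P(g_P(\nu)).\tag{6}$$

Now let $\underline R\in\mathcal R_{\underline\sigma}(\mathcal N)$, with codes $\mathcal C_n$. Split a message $m_i$ of rate $\gamma R_i$ into pieces $m_{i,P}$ of rates $z_PR_i$. Give $m_{i,P}$ the vector $\underline a$ with $a_j=g_P(\pi(i,j))$ if $s_{ij}=1$, and $a_j=\Lambda+1$ otherwise. This vector is admissible by (6). Pieces of $m_i$ with equal vectors are merged into one sub-message.

We construct a code for $\mathcal N_\lambda$. Consider in turn each path $P$ for which $\mu=\mu_P(\lambda)$ is defined. Run $\mathcal C_{\lfloor z_Pn\rfloor}$ on the pieces $(m_{i,P})_{i\in[k]}$, and stop it once the demands of class $\mu$ have been decoded. The total number of channel uses is at most
$$n\sum_Pz_P\,\sigma_{\mu_P(\lambda)}\le n\sum_{\mu\ge\lambda}\sigma_\mu w_{\lambda\mu}\le\delta_\lambda n,$$
where the first sum is over these paths.

If $v_j$ requires $m_{i,P}$ in $\mathcal N_\lambda$, then $g_P(\pi(i,j))=\lambda$. By (6), $\pi(i,j)\le\mu_P(\lambda)$, so $v_j$ decodes this piece before its run stops. There are boundedly many runs, so the error tends to zero.

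Finally, fix the pieces that no node requires in $\mathcal N_\lambda$. This gives $\underline R_\lambda/\delta_\lambda\in\mathcal R_{\underline1}(\mathcal N_\lambda)$ for every $\lambda$. Hence $\gamma\underline R\in\mathcal L_{\underline\sigma}(\mathcal N)$. ∎

## VI. Theorem V.1 is tight

Fix $\sigma_1<\dots<\sigma_\Lambda$, scaled so that $\sigma_1=1$. We construct two channels that standard capacity cannot tell apart. In one, a transmitted bit can help many terminals, and in the other it is addressed to just one. Links from weaker to stronger terminals hide this difference when there is a common deadline.

**• The channels $\mathcal W^+$ and $\mathcal W^-$:** The nodes are $u,t_1,\dots,t_\Lambda$, and $u$ has no output. The input of $t_j$ consists of a switch $c_j\in\{0,1\}$ and a bit $x_{j\to j'}$ for each $j'<j$.

In each use, the channel draws $\theta$ uniformly from $[0,1]$. It sets $b_j=1$ if $\theta\le1/\sigma_j$, and $b_j=0$ otherwise. Terminal $t_j$ receives $(b_j,y_j)$, where
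$$y_j=\begin{cases}z_j&\text{if }c_j=b_j=1,\\[2pt] \bigoplus_{j'>j}x_{j'\to j}&\text{otherwise,}\end{cases}$$
and an empty sum is $0$. The two channels differ only in how the bits $z_j$ are formed.

- In $\mathcal W^+$, node $u$ inputs a bit $x$, and $z_j=x$ for all $j$.
- In $\mathcal W^-$, node $u$ inputs a bit $x$ and an address $J\in[\Lambda]$. Then $z_J=x$, and the other $z_j$ are fresh independent uniform bits.

Let $\mathcal N^+$ and $\mathcal N^-$ be the problems on these channels with a single message, held only by $u$ and required by each $t_j$ with deadline $\sigma_j$.

**Theorem VI.1.** *For all deadlines $1=\sigma_1<\dots<\sigma_\Lambda$, the following hold.*

1. *Every message structure satisfies $\mathcal R_{\underline1}(\mathcal W^+,\underline M,H,S)=\mathcal R_{\underline1}(\mathcal W^-,\underline M,H,S)$.*
2. *$\mathcal R_{\underline\sigma}(\mathcal N^+)=[0,1]$, while $\mathcal R_{\underline\sigma}(\mathcal N^-)=\mathcal L_{\underline\sigma}(\mathcal N^+)=[0,\gamma(\underline\sigma)]$.*

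*Proof of part 1.* Fix a message structure, and discard demands for messages that the demanding node already holds. Define three sets of messages:

- $D_j$ contains the messages required by $t_j$.
- $F_j$ contains the messages held or required by some $t_{j'}$ with $j'\ge j$, and $F_{\Lambda+1}=\emptyset$.
- $N_j=D_j\setminus F_{j+1}$.

Write $R(F)$ for the total rate of a set $F$. Let $\mathcal P$ be the set of $\underline R\ge0$ satisfying:

- (a) $R_i=0$ if $u$ requires $m_i$, or if $m_i$ lies in some $N_j$ and $u$ does not hold it;
- (b) $R(D_j)\le1$ for all $j$;
- (c) $\sum_j\sigma_jR(N_j)\le1$.

Denote the two standard capacity regions by $\mathcal R^+$ and $\mathcal R^-$. We show that $\mathcal R^-\subseteq\mathcal R^+\subseteq\mathcal P\subseteq\mathcal R^-$.

*Step 1: $\mathcal R^-\subseteq\mathcal R^+$.* Let the nodes share fresh uniform key bits $\kappa_1,\dots,\kappa_\Lambda$ for each channel use. To simulate the input $(x,J)$ over $\mathcal W^+$, node $u$ sends $x\oplus\kappa_J$. Whenever $c_j=b_j=1$, terminal $t_j$ adds $\kappa_j$ to $y_j$.

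In effect, $z_j=x\oplus\kappa_J\oplus\kappa_j$. This equals $x$ for $j=J$, and the remaining values are independent and uniform. The simulation of $\mathcal W^-$ is therefore exact, and the keys can be fixed by averaging.

*Step 2: $\mathcal R^+\subseteq\mathcal P$.* Consider a code of length $n$ with vanishing error. The sequence $x^{[n]}$ is a function of the messages held by $u$. Let $\Theta$ collect all the bits $b_j^\tau$, and put
$$K_j=\{\tau:b_j^\tau=1\},\qquad Z_j=(x^\tau:\tau\in K_j).$$
Note that $K_1\supseteq\dots\supseteq K_\Lambda$.

Let $G_j=F_j\setminus N_j$. This set consists of $F_{j+1}$ together with the messages held by $t_j$. By induction on time, $(Z_j,\Theta,m_{G_j})$ determines all inputs and outputs of $t_j,\dots,t_\Lambda$.

A message in $N_j$ that $u$ does not hold is independent of this triple, so it has rate zero. A message required by $u$ also has rate zero, because $u$ has no output. This proves (a). Condition (b) follows from Fano's inequality, since $y_j$ is binary and the bits $b_j^\tau$ are independent of the messages.

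For (c), define $\phi_j(F)=\sigma_j\mathsf H(Z_j\mid\Theta,m_F)$. Each time belongs to $K_j$ with probability $1/\sigma_j$, independently of other times and of the messages. The chain rule gives
$$\phi_j(F)=\sum_{\tau=1}^n\mathbb E_{K_j}\,\mathsf H\big(x^\tau\mid x^{K_j\cap[\tau-1]},m_F\big).$$
Since the sets $K_j$ are nested,
$$0\le\phi_1(F)\le\dots\le\phi_\Lambda(F)\le n.\tag{7}$$

Fano's inequality and the inclusion $F_{j+1}\subseteq G_j$ yield
$$n\sigma_jR(N_j)-o(n)\le\sigma_jI(m_{N_j};Z_j\mid\Theta,m_{G_j})=\phi_j(G_j)-\phi_j(F_j)\le\phi_j(F_{j+1})-\phi_j(F_j).$$
Summed over $j$, the right side equals
$$\phi_\Lambda(\emptyset)-\phi_1(F_1)+\sum_{j<\Lambda}\big[\phi_j(F_{j+1})-\phi_{j+1}(F_{j+1})\big].$$
This is at most $n$ by (7), which proves (c).

*Step 3: $\mathcal P\subseteq\mathcal R^-$.* Let $\underline R\in\mathcal P$. By (c), node $u$ can address each $t_j$ during a predetermined fraction $\sigma_jR(N_j)$ of every block. Terminal $t_j$ sets $c_j=1$ exactly at those times. This creates an erasure link of capacity $R(N_j)$ from $u$ to $t_j$. By (a), $u$ holds all messages of positive rate in $N_j$, and it sends them over this link.

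In the remaining uses, whose expected fraction is $1-R(N_j)$, terminal $t_j$ receives $\bigoplus_{j'>j}x_{j'\to j}$. It knows which uses these are. Divide both the addressed and the unaddressed times among the senders $t_{j'}$, $j'>j$, in the same proportions. A sender transmits $0$ to $t_j$ outside its share. This creates erasure links into $t_j$ of total capacity $1-R(N_j)$, divided in any proportions we choose.

By (b), this total is at least $R(D_j\setminus N_j)$. Every message in $D_j\setminus N_j$ is held or required by some $t_{j'}$ with $j'>j$. Assign one such terminal to forward it.

Use $B$ batches and $B+\Lambda-1$ blocks, and deliver batch $\beta$ to $t_j$ in block $\beta+\Lambda-j$. Each forwarder then knows a batch before it must send it. Point-to-point erasure codes and a union bound achieve $\frac B{B+\Lambda-1}\underline R$. Letting $B\to\infty$ completes the step. ∎

*Proof of part 2.* In $\mathcal N^+$, set all switches to $1$ and use a uniform random codebook. With high probability, each $t_j$ sees $n-o(n)$ bits of the codeword by time $\sigma_jn$. Every $R<1$ is therefore achievable. Terminal $t_1$ has received only $n$ bits by its deadline, so $\mathcal R_{\underline\sigma}(\mathcal N^+)=[0,1]$.

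Now consider codes of rate $R$ for $\mathcal N^-$. Define $\Theta$ as above, fix $\nu$, and let
$$Z=(z_\mu^\tau:\ \mu\ge\nu,\ \tau\le n_\nu,\ b_\mu^\tau=1).$$
The terminals hold no messages, so $(Z,\Theta)$ determines the outputs of $t_\nu$ up to time $n_\nu$. The input of $u$ is a function of $m$, and unaddressed bits are fresh noise. Hence
$$\mathsf H(Z\mid\Theta)\le\sum_{\tau\le n_\nu}\sum_{\mu\ge\nu}\frac1{\sigma_\mu},\qquad \mathsf H(Z\mid\Theta,m)=\sum_{\tau\le n_\nu}\sum_{\mu\ge\nu}\frac{\Pr[J^\tau\ne\mu]}{\sigma_\mu}.$$
By Fano's inequality,
$$nR-o(n)\le\sum_{\tau\le n_\nu}\sum_{\mu\ge\nu}\frac{\Pr[J^\tau=\mu]}{\sigma_\mu}.\tag{8}$$

For $\lambda\le\mu$, put
$$w_{\lambda\mu}=\frac1{n\sigma_\mu}\sum_{\tau\text{ in phase }\lambda}\Pr[J^\tau=\mu].$$
These numbers satisfy (4) up to $o(1)$. By (8), they also satisfy (5) with $r=R$ up to $o(1)$. A convergent subsequence shows that $R\le\gamma$.

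The message structures that define $\mathcal L_{\underline\sigma}$ do not depend on the channel. Part 1 therefore gives $\mathcal L_{\underline\sigma}(\mathcal N^+)=\mathcal L_{\underline\sigma}(\mathcal N^-)$. Together with Theorem V.1 and (1), this yields
$$[0,\gamma]\subseteq\mathcal L_{\underline\sigma}(\mathcal N^+)=\mathcal L_{\underline\sigma}(\mathcal N^-)\subseteq\mathcal R_{\underline\sigma}(\mathcal N^-)\subseteq[0,\gamma].$$
All of these sets are therefore equal. ∎

Call a bound *capacity-based* if it depends on the channel $\mathcal W$ only through the regions $\mathcal R_{\underline1}(\mathcal W,\underline M',H',S')$, taken over all message structures. The bound $\mathcal L_{\underline\sigma}$ is capacity-based.

**Corollary VI.1.** *Fix the distinct deadlines $\sigma_1<\dots<\sigma_\Lambda$. Among capacity-based inner bounds valid for all finite-alphabet networks, the largest fraction of $\mathcal R_{\underline\sigma}$ that can be guaranteed is exactly $\gamma(\underline\sigma)$. For $\Lambda\ge2$, no such bound is tight on all networks. The infimum of the fraction over all deadlines is $1/e$.*

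*Proof.* Such a bound returns the same region for $\mathcal N^+$ and $\mathcal N^-$. Validity for $\mathcal N^-$ confines this region to $\gamma\,\mathcal R_{\underline\sigma}(\mathcal N^+)$. By Theorem V.1, $\mathcal L_{\underline\sigma}$ guarantees the fraction $\gamma$. The remaining statements follow from Claim V.1. ∎

**Remark VI.1.** The bound of [1] already loses the full factor on the degraded binary erasure broadcast channel with capacities $1/\sigma_j$. The random codebook above achieves rate $1$ on this channel, so its inner bound contains $[0,\gamma]$ by Theorem V.1. Since $\mathcal W^+$ can simulate the channel, its inner bound is also contained in $\mathcal L_{\underline\sigma}(\mathcal N^+)=[0,\gamma]$.

After scaling, Example IV.1 is the case $\Lambda=2$, $\rho=1/2$. There $\gamma=3/4$, which gives $\mathcal L_{\underline\sigma}=[0,3/8]$. By Claim V.1, that example is a worst case among all networks with two distinct deadlines.

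## VII. Conclusions

For finite-alphabet memoryless networks, the rates achievable under any deadlines form a scaled standard capacity region of an explicit layered network. The gain over the inner bound of [1] is at most $1/\gamma(\underline\sigma)\le e$, and the factor $1/\gamma(\underline\sigma)$ is attained for every set of deadlines. No bound that sees only the standard capacity regions of the original channel can improve on [1] in the worst case.

The reduction does not evaluate the capacity of the layered network, which in general is as hard as any network capacity problem. It remains open to find further classes with single-letter formulas, and to determine the worst-case gain for networks of noiseless point-to-point links.
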